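\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.05in]{geometry}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Qs}{\mathcal{Q}}
\newcommand{\Ns}{\mathcal{N}}
\newcommand{\Ds}{\mathcal{D}}
\newcommand{\proofend}{\hfill$\Box$}
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}
\renewcommand{\theLemma}{A.\arabic{Lemma}}
\numberwithin{equation}{section}

\begin{document}
\title{\bf Minimax rates for censored instrumental variable regression when the regressors may depend on the censoring time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note asks how far the independent censoring assumption behind Kaplan-Meier weighted two-stage least squares can be weakened. We study a linear model for a log-duration in which the error, the censoring time and the instruments are mutually independent, while the regressors may depend on all three. The usual rank condition then fails to identify the slope. Suppose that regressors and instruments are bounded, that the instruments are relevant among the shortest spells, and that the latent durations have, near the origin, regular marginal densities and a joint density of H\"older smoothness $s\ge0$. We show that the minimax rate over slopes of norm at most $B\in[n^{-1/2},1]$ is
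$$\max\big\{n^{-1/2},\ B^{\alpha/(2s+3)}n^{-(s+1)/(2s+3)}\big\},$$
with $\alpha=2$ in general and $\alpha=2+\min(s,1)$ for a binary regressor. For fixed $B$, this is slower than $n^{-1/2}$ for every $s$. The estimator attaining the rate does not use the independence between the error and the censoring time.
\end{abstract}

\noindent{\bf Key words:} Censoring; Endogeneity; Instrumental variable; Minimax lower bound.

\section{Introduction}

Beyhum (2021) adapts two-stage least squares (2SLS) to a right censored outcome by running both stages with the Kaplan-Meier weights of Stute (1993). His estimator converges at the parametric rate when follow-up is sufficient and the censoring time is independent of all the other variables. This asks for more than exogenous censoring. Consider a training program with randomized offers. A job seeker who plans to leave the region will soon be lost to follow-up, and has little reason to enroll. The censoring time can therefore affect participation while being unrelated to employability and to the offer. Without endogeneity, this would be harmless. If the error is independent of the regressors and the censoring time, rank estimators are $\sqrt n$-consistent under regularity conditions, even when censoring depends on the regressors (Tsiatis, 1990). Hence, the parametric rate is available when the regressors depend on the error, and also when they depend on the censoring time. Is it available when they depend on both?

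This note shows that it is not, and computes the loss. We assume that the error, the censoring time and the instruments are mutually independent. First, we give an example in which the slope is not identified, although the rank condition holds and follow-up is sufficient. Second, we prove a lower bound around every design in a class of smooth designs with sufficient follow-up, provided that the regression index varies given the instruments. For a nonzero slope and H\"older smoothness $s$, it is of order $n^{-(s+1)/(2s+3)}$. It applies even to estimators which know the censoring distribution and the joint law of the error, the regressors and the instruments. It also rules out faster pointwise convergence. Third, when the instruments are relevant among the shortest spells, we propose an estimator which attains the minimax rate, including its dependence on the size of the slope. The parametric rate survives exactly for slopes of order at most $n^{-1/4}$, or $n^{-1/(4+2\min(s,1))}$ with a binary regressor. The estimator remains valid when the error and the censoring time are dependent. Their independence thus does nothing for the minimax rate once the regressors may depend on both.

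The literature on instrumental variables with censored durations mostly avoids this situation. Beyhum, Tedesco and Van Keilegom (2022) take censoring to be independent of all other variables. Bu et al.\ (2025, 2026) take it to be independent of the duration given the regressors and the instruments, a condition which can fail in our model. The recensoring method of Robins and Tsiatis (1991), see also Bijwaard and Ridder (2005), needs the censoring times of the uncensored spells. Dependent censoring is allowed by Khan and Tamer (2009), under a support condition, and by Crommen, Beyhum and Van Keilegom (2022), in a Gaussian control function model. The closest works to ours concern identification. Honor\'e and Lleras-Muney (2006) bound the effect of an exogenous regressor in an accelerated failure time model with dependent competing risks; see also Willems, Beyhum and Van Keilegom (2025). Heckman and Honor\'e (1989) and, with instruments, Abbring and van den Berg (2005) identify effects from durations near zero. Our estimator borrows this idea, which is known to give irregular problems in mixed hazard models (Hahn, 1994; Ishwaran, 1996). To our knowledge, neither the failure of the parametric rate under mutual independence nor the optimal rate has been established before.

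\section{The model}

The logarithm $T$ of a duration is related to a $K$-dimensional vector of regressors $X$ by
\begin{equation}\label{model}
T=X^\top\beta+U,
\end{equation}
where the error $U$ includes the intercept. There is a vector $Z$ of $L\ge K$ instruments, and $C$ is the logarithm of the censoring time. We observe $n$ independent copies of $(Y,\delta,X,Z)$, where $Y=\min(T,C)$ and $\delta=1_{\{T\le C\}}$. In particular, $C$ is not recorded when $\delta=1$. Throughout, $\|X\|\le1$, $\|Z\|\le1$ and $\|\beta\|\le1$ in Euclidean norm.

We call a law $Q$ of $(U,C,X,Z)$ a \emph{design}, and write $P_{\beta,Q}$ for the resulting law of one observation. A design is \emph{binary} if $K=1$ and $X\in\{-1,1\}$.

\begin{Assumption}\label{exo}
The variables $U$, $C$ and $Z$ are mutually independent.
\end{Assumption}

This assumption does not restrict how $X$ depends on $(U,C,Z)$. As $X$ may be a common effect of $U$ and $C$, conditioning on it can make censoring informative.

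Let $V=e^U$ and $W=e^C$. Let $f(v,w|x,z)$ be the density of $(V,W)$ given $(X,Z)=(x,z)$, with marginals $f_V$ and $f_W$. We denote the supremum norm by $|\cdot|_0$. For $s>0$ and $p=\lceil s\rceil-1$, the H\"older norm $|\cdot|_s$ is the maximum of the supremum norms of the derivatives of order at most $p$ and of the $(s-p)$-H\"older constants of the derivatives of order $p$. Fix $s\ge0$ and $M\ge1$.

\begin{Assumption}\label{reg}
The density $f$ exists and satisfies the following conditions:
\begin{itemize}
\item[(i)] $|f(\cdot,\cdot|x,z)|_s\le M$ on $[0,1]^2$, for all $(x,z)$;
\item[(ii)] $|f_V(\cdot|x,z)|_1\le M$ and $|f_W(\cdot|x,z)|_0\le M$ on $[0,1]$, for all $(x,z)$;
\item[(iii)] $\|\Gamma(a)\|\ge\|a\|/M$ for all $\|a\|\le2$, where
$$\Gamma(a)=\Cov\big(Z,\,f_V(0|X,Z)(e^{X^\top a}-1)\big).$$
\end{itemize}
\end{Assumption}

For $s=0$, condition (i) only bounds the density. Condition (iii) says that the instruments are relevant among the shortest spells. For instance, in a binary design with $Z$ independent of $U$, $\Gamma(a)$ is proportional to $\sinh(a)\Cov(Z,X|V=0)$.

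Let $\Qs(s,M)$ be the set of designs satisfying Assumptions \ref{exo} and \ref{reg}. Let $\Qs^+(s,M)$ be the larger set in which Assumption \ref{exo} is replaced by the independence of $Z$ and $(U,C)$. In $\Qs^+(s,M)$, the error and the censoring time may be dependent.

\section{Estimation procedure}

\subsection{A moment condition for short spells}

Consider the residual $Y-\delta X^\top b$, which leaves censored observations unchanged. At $b=\beta$, it equals $U$ if $\delta=1$ and $C$ otherwise. It therefore coincides with $\min(U,C)$, which is independent of $Z$, unless $C-U$ lies between $0$ and $X^\top\beta$. A spell shorter than $h$ has probability of order $h$. For the exception to affect such a spell, both $V$ and $W$ must be of order $h$, which has probability $O(h^2)$. Short spells thus provide an approximate moment condition.

Let $k$ be an infinitely differentiable function on $[0,\infty)$ which vanishes on $[1,\infty)$ and satisfies
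\begin{equation}\label{kernel}
\int_0^1k(t)\,dt=1,\qquad\int_0^1t^ik(t)\,dt=0\quad\text{for }1\le i\le\lceil s\rceil.
\end{equation}
A suitable polynomial times a smooth bump function has these properties. Write $k_h(t)=k(t/h)$, let $\bar Z$ be the sample mean of the instruments, and define
$$\widehat\Psi_h(b)=\frac1{nh}\sum_{i=1}^n(Z_i-\bar Z)\,k_h\big(e^{Y_i-\delta_iX_i^\top b}\big),\qquad
\widehat\beta(h)\in\argmin_{\|b\|\le1}\|\widehat\Psi_h(b)\|,$$
where any measurable minimizer may be used.

\subsection{Choice of the bandwidth}

The best bandwidth depends on $\|\beta\|$, so we proceed in two steps. Let $h_0>0$ be a small constant depending only on $M$ and $k$, fixed in the proof of Theorem \ref{upper}. Let $\alpha$ be one of the two exponents
$$\alpha_2=2+\min(s,1),\qquad\alpha_3=2.$$
The first is meant for a regressor with two values, the second for regressors which may take three or more. In the first step, we compute $\check\beta=\widehat\beta(h_0n^{-1/(2s+3)})$ from the first $\lfloor n/2\rfloor$ observations, and set
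$$\widehat B=\max\{\|\check\beta\|,n^{-1/(2\alpha)}\},\qquad\widehat h=h_0\big(n\widehat B^{2\alpha}\big)^{-1/(2s+3)}.$$
The second-step estimator $\widehat\beta_\alpha$ is $\widehat\beta(\widehat h)$, computed from the remaining observations.

\section{Asymptotic properties}

\subsection{Identification}

We begin by showing that the usual rank condition cannot replace Assumption \ref{reg}(iii). Let $\tau_T$ and $\tau_C$ be the upper endpoints of the supports of $T$ and $C$.

\begin{Theorem}\label{nonid}
For any distinct $\beta,\beta'\in[-1,1]$, there are designs $Q,Q'$ with $X,Z\in\{0,1\}$ such that $P_{\beta,Q}=P_{\beta',Q'}$ and, in both cases:
\begin{itemize}
\item[(i)] $U$, $C$ and $Z$ are mutually independent and have moments of all orders;
\item[(ii)] $\Cov(Z,X)\ne0$;
\item[(iii)] $C$ is independent of $(T,X)$, and $\tau_T<\tau_C$.
\end{itemize}
Under $Q$, the variable $C$ is moreover independent of $(T,X,Z)$.
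\end{Theorem}

These conditions therefore do not even determine the sign of the effect. After centering $U$ and adding an intercept, (i)--(iii) imply Assumptions 2.1 and 4.1 of Beyhum (2021) as they are printed. His consistency theorem thus needs $C$ to be independent of $(T,X,Z)$, as his introduction indicates, and not only of $(T,X)$. No other estimator can be consistent under the printed assumptions.

\subsection{Lower bounds}

Fix an integer $m\ge\lceil s\rceil+3$. We call a design \emph{smooth} if
\begin{equation}\label{smooth}
f(v,w|x,z)=(1-v)_+^m\,g(w)\,\omega(v,w|x,z).
\end{equation}
Here, $g$ is positive, integrable and infinitely differentiable on $[0,\infty)$. The function $\omega$ is infinitely differentiable in $(v,w)\in[0,1]\times[0,\infty)$, and $\omega$, $1/\omega$ and each derivative of $\omega$ are bounded uniformly in $(v,w,x,z)$. The first factor in \eqref{smooth} gives sufficient follow-up, since $\tau_T\le1<\tau_C=\infty$. The law of $(X,Z)$ is unrestricted.

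For $\zeta\in(0,1/2]$, let $\Ns(Q,\zeta)$ be the set of designs $Q'$, with conditional density $f'$, such that
\begin{itemize}
\item[(a)] each of $(U,C,Z)$, $(U,X,Z)$ and $(C,X,Z)$ has the same law under $Q'$ as under $Q$;
\item[(b)] $|f'-f|\le\zeta f$ and $|f'-f|_s\le\zeta$ on $[0,\infty)^2$, for all $(x,z)$.
\end{itemize}
Moving within this neighborhood preserves Assumption \ref{exo}, Assumption \ref{reg}(ii)--(iii), the first stage and sufficient follow-up. If $C$ is independent of $(X,Z)$ under $Q$, it remains so.

For a unit vector $u$ and $j\in\{2,3\}$, let $\mu_j(u)$ be the essential infimum of the smallest eigenvalue of the matrix
$$\big(\E[(X^\top u)^{i+l}|Z]\big)_{0\le i,l<j}.$$
The condition $\mu_j(u)>0$ is a uniform version of the requirement that $X^\top u$ take at least $j$ values given $Z$. Finally, set
$$r_n(B,\alpha)=\max\big\{n^{-1/2},\ B^{\alpha/(2s+3)}n^{-(s+1)/(2s+3)}\big\},$$
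and let $\TV$ denote the total variation distance.

\begin{Theorem}\label{lower}
Let $Q$ be a smooth design, let $\mu_j(u)>0$ for some $j\in\{2,3\}$ and some unit vector $u$, and let $\zeta\in(0,1/2]$. There is $c\in(0,1/2]$ with the following property. For every $n\ge1$, $B\in[0,1/2]$ and unit vector $\nu$, if
$$\beta=Bu,\qquad\beta'=\beta+c\,r_n(B,\alpha_j)\,\nu,$$
then there is a smooth design $Q'\in\Ns(Q,\zeta)$ such that $\TV(P_{\beta,Q}^n,P_{\beta',Q'}^n)\le\zeta$. Consequently, under one of these two laws, any estimator misses the $\nu$-component of the slope by at least $c\,r_n(B,\alpha_j)/2$ with probability at least $(1-\zeta)/2$.
\end{Theorem}

The theorem applies to every coefficient, and the estimator may depend on $Q$. The idea of the proof is as follows. Given $(X,Z)=(x,z)$, the data reveal only the gradient of the survival function of $(V,W)$ along the ray $w=e^{x^\top\beta}v$. A change of slope moves this ray, and we modify the survival function to restore the gradient. The modification is offset at the other values of $x$, whose rays lie elsewhere, so that the law of $(U,C,Z)$ does not change. The rays all meet at the origin, and the change of slope remains visible in a small neighborhood of it.

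The asymptotic normality result of Beyhum (2021) is pointwise in the distribution of the data. A minimax bound does not by itself exclude a result of this kind in our model. The next theorem does.

\begin{Theorem}\label{pointwise}
Let $Q$ be a smooth design, let $0<\|\beta\|\le1/2$ with $\mu_2(\beta/\|\beta\|)>0$, and let $\zeta\in(0,1/2]$. For every sequence of estimators $\widetilde\beta_n$ and every positive sequence $a_n=o(n^{-(s+1)/(2s+3)})$, there are $\beta^*$ with $\|\beta^*-\beta\|\le\zeta$ and $Q^*\in\Ns(Q,\zeta)$, not depending on $n$, such that
$$\limsup_{n\to\infty}P^n_{\beta^*,Q^*}\big(\|\widetilde\beta_n-\beta^*\|>a_n\big)\ge\frac12.$$
\end{Theorem}

\subsection{Rate of convergence}

The estimator of Section 3 has the following risk bound. It uses $s$ and $M$, but not the size of the slope.

\begin{Theorem}\label{upper}
There is a constant $A$, depending only on $s,M,K,L$ and $k$, such that
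$$\E\|\widehat\beta_{\alpha_3}-\beta\|^2\le A\,r_n(\|\beta\|,\alpha_3)^2$$
for all $n\ge2$, $\|\beta\|\le1$ and $Q\in\Qs^+(s,M)$. If $Q$ is also binary, the same holds with $\alpha_2$ in place of $\alpha_3$.
\end{Theorem}

In particular, $\beta$ is identified in $\Qs^+(s,M)$. Combining the two bounds gives the minimax rate.

\begin{Theorem}\label{minimax}
Let $M$ be large enough, depending on $s$ and $K$. Uniformly in $n\ge2$ and $B\in[n^{-1/2},1]$,
$$\inf_{\widetilde\beta}\ \sup_{\|\beta\|\le B,\ Q\in\Qs(s,M)}\E\|\widetilde\beta-\beta\|^2\asymp r_n(B,\alpha_3)^2,$$
where the infimum is over all estimators. If $K=1$ and the supremum is restricted to binary designs, the order is $r_n(B,\alpha_2)^2$. Both statements also hold with $\Qs^+(s,M)$ in place of $\Qs(s,M)$.
\end{Theorem}

The loss disappears if $C$ is recorded for every spell. One can then recensor as in Robins and Tsiatis (1991), and replace the kernel term in $\widehat\Psi_h$ by
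$$1_{\{W>eh\}}k_h(e^{Y-X^\top b})=1_{\{W>eh\}}k_h(e^{T-X^\top b}).$$
At $b=\beta$, this is a function of $(U,C)$, so the moment condition is exact. Steps 1 and 3 of the proof of Theorem \ref{upper} still apply, and give the rate $n^{-1/2}$ with a small fixed $h$.

\section{An example}\label{example}

Let $Z$, $V$ and $W$ be independent. The instrument $Z$ is uniform on $\{-1,1\}$, $V$ has density $(m+1)(1-v)_+^m$ on $[0,\infty)$, and $W$ is standard exponential. The regressor takes values in $\{-1,1\}$ if $j=2$ and in $\{-1,0,1\}$ if $j=3$, with
$$\Pr(X=x|V,W,Z)=\frac1j\Big(1+\frac{x(Z+V)}4\Big).$$
It is endogenous, since $\E[X|V,Z]=(Z+V)/(2j)$. Censoring is independent of all the other variables and follow-up is sufficient, so this is a setting for which weighted 2SLS was designed. The design is smooth, $\mu_j(1)>0$, and $\Gamma(a)=(m+1)\sinh(a)/(2j)$. Hence, it belongs to $\Qs(s,M)$ for large $M$. The designs in $\Ns(Q,\zeta)$ differ from it only by a small change in $\Pr(X=x|V,W,Z)$.

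The example extends to all $K\le L$. Append $K-1$ independent pairs of a regressor and an instrument, generated in the same way but with $V$ replaced by $0$. Then divide $X$ and $Z$ by $\sqrt K$, and complete $Z$ with zeros. For $i\le K$, the coordinate $\Gamma_i(a)$ is $\sinh(a_i/\sqrt K)$ times a factor bounded away from zero. Assumption \ref{reg}(iii) therefore holds for large $M$, and $\mu_j$ is positive at the first basis vector.

Table \ref{rates} lists some values given by Theorem \ref{minimax}. Smoothness always improves the rate for fixed $B$. It widens the range of slopes estimable at the parametric rate in the binary case only, and only up to $s=1$.

\begin{table}[ht]
\centering
{\small\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|c|}
\hline
$s$&$0$&$1/2$&$1$&$2$\\
\hline
Minimax rate for fixed $B$&$n^{-1/3}$&$n^{-3/8}$&$n^{-2/5}$&$n^{-3/7}$\\
Largest $B$ with rate $n^{-1/2}$, general designs&$n^{-1/4}$&$n^{-1/4}$&$n^{-1/4}$&$n^{-1/4}$\\
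Largest $B$ with rate $n^{-1/2}$, binary designs&$n^{-1/4}$&$n^{-1/5}$&$n^{-1/6}$&$n^{-1/6}$\\
\hline
\end{tabular}}
\caption{Rates and thresholds, up to constant factors.}\label{rates}
\end{table}

\section{Conclusion}

The parametric rate of Kaplan-Meier weighted 2SLS cannot be extended, by any estimator, from fully independent censoring to censoring which is only exogenous. Under our regularity and relevance conditions, the best rate for slopes of fixed size is $n^{-(s+1)/(2s+3)}$, whether or not the error and the censoring time are independent. When participation may depend on the length of follow-up, it is therefore valuable to record potential censoring times for all subjects. We have not addressed adaptation to an unknown $s$ or the construction of confidence sets.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abbring, J. H. and van den Berg, G. J. (2005). Social experiments and instrumental variables with duration outcomes. IFAU Working Paper 2005:11.
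\item Beyhum, J. (2021). Two-stage least squares with a randomly right censored outcome. arXiv:2110.05107.
\item Beyhum, J., Tedesco, L. and Van Keilegom, I. (2022). Instrumental variable quantile regression under random right censoring. arXiv:2209.01429.
\item Bijwaard, G. E. and Ridder, G. (2005). Correcting for selective compliance in a re-employment bonus experiment. \emph{Journal of Econometrics} 125, 77--111.
\item Bu, Q., Su, W., Zhao, X. and Liu, Z. (2025). Semiparametric causal inference for right-censored outcomes with many weak invalid instruments. arXiv:2509.13176.
\item Bu, Q., Su, W., Zhang, X., Zhao, X. and Liu, Z. (2026). Identification and inference for structural accelerated failure time models via instrument interactions. arXiv:2605.28341.
\item Crommen, G., Beyhum, J. and Van Keilegom, I. (2022). An instrumental variable approach under dependent censoring. arXiv:2208.04184.
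\item Hahn, J. (1994). The efficiency bound of the mixed proportional hazard model. \emph{Review of Economic Studies} 61, 607--629.
\item Heckman, J. J. and Honor\'e, B. E. (1989). The identifiability of the competing risks model. \emph{Biometrika} 76, 325--330.
\item Honor\'e, B. E. and Lleras-Muney, A. (2006). Bounds in competing risks models and the war on cancer. \emph{Econometrica} 74, 1675--1698.
\item Ishwaran, H. (1996). Uniform rates of estimation in the semiparametric Weibull mixture model. \emph{Annals of Statistics} 24, 1572--1585.
\item Khan, S. and Tamer, E. (2009). Inference on endogenously censored regression models using conditional moment inequalities. \emph{Journal of Econometrics} 152, 104--119.
\item Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. \emph{Annals of Statistics} 18, 925--938.
\item Robins, J. M. and Tsiatis, A. A. (1991). Correcting for non-compliance in randomized trials using rank preserving structural failure time models. \emph{Communications in Statistics -- Theory and Methods} 20, 2609--2631.
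\item Stute, W. (1993). Consistent estimation under random censorship when covariables are present. \emph{Journal of Multivariate Analysis} 45, 89--103.
\item Tsiatis, A. A. (1975). A nonidentifiability aspect of the problem of competing risks. \emph{Proceedings of the National Academy of Sciences} 72, 20--22.
\item Tsiatis, A. A. (1990). Estimating regression parameters using linear rank tests for censored data. \emph{Annals of Statistics} 18, 354--372.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Willems, I., Beyhum, J. and Van Keilegom, I. (2025). Bounds for the regression parameters in dependently censored survival models. arXiv:2503.11210.
\end{list}}

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We use two standard facts. First, let $S(v,w)=\int_v^\infty\int_w^\infty f$ be the survival function of $(V,W)$ given $(X,Z)=(x,z)$, and let $\theta=e^{x^\top\beta}$. As in Tsiatis (1975), direct integration shows that $(e^Y,\delta)$ has the conditional density
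\begin{equation}\label{crude}
\Ds_\theta S(y,1)=-\theta^{-1}(\partial_vS)(y/\theta,y),\qquad\Ds_\theta S(y,0)=-(\partial_wS)(y/\theta,y).
\end{equation}
The operator $\Ds_\theta$ is linear and involves only the gradient on the ray $w=\theta v$. By the chain rule,
\begin{equation}\label{scale}
\Ds_{\theta e^d}\big[S(e^d\,\cdot,\cdot)\big]=\Ds_\theta S\qquad\text{for all }d\in\R.
\end{equation}
Second, let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Then $\TV(P^n,P'^n)\le\sqrt n\,H(P,P')$; see Tsybakov (2009, Section 2.4).

\subsection*{Proof of Theorem \ref{nonid}}

Let $d=\beta'-\beta$. Let $F$ be an infinitely differentiable function on $[0,\infty)$, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. Suppose first that $\beta'\ne0$. Let $\chi$ be infinitely differentiable with compact support, equal to $0$ near $0$ and to $1$ near $\beta'$. Define
$$S(v,w)=F(v)e^{-w},\qquad S'(v,w)=S(v,w)+\chi\big(\log(w/v)\big)\{F(e^dv)-F(v)\}e^{-w}.$$
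Near the diagonal, $S'=S$. Near the ray $w=e^{\beta'}v$, $S'(v,w)=S(e^dv,w)$. By \eqref{scale},
\begin{equation}\label{same}
\Ds_1S'=\Ds_1S,\qquad\Ds_{e^{\beta'}}S'=\Ds_{e^\beta}S.
\end{equation}
Let $D=\partial_v\partial_wS$ and $D'=\partial_v\partial_wS'$. Since $S'-S$ has compact support in $(0,\infty)^2$, both are bounded in absolute value by a multiple of $e^{-w}$, and both integrate to $S(0,0)=1$. They vanish for $v>\max(1,e^{-d})$. Let $q$ be the uniform density on $[0,e^{|d|}]$ and $q'(v)=e^dq(e^dv)$. These two densities are positive constants on $[0,\max(1,e^{-d})]$.

Let $Z$ be uniform on $\{0,1\}$. Given $Z=z$, specify the subdensities of $(V,W)$ on the events $\{X=1\}$ and $\{X=0\}$ as follows:
$$\begin{array}{c|cc}
&X=1&X=0\\\hline
Q&\frac12q(v)e^{-w}+a(2z-1)D&\frac12q(v)e^{-w}-a(2z-1)D\\[2pt]
Q'&\frac12q'(v)e^{-w}+a(2z-1)D'&\frac12q(v)e^{-w}-a(2z-1)D'.
\end{array}$$
They are nonnegative for small $a>0$. Summing over $x$ gives a product density free of $z$, and $\log V$ and $\log W$ have all moments. This proves (i). We have $\Pr(X=1|Z=z)=1/2+a(2z-1)$, which proves (ii). Averaging over $z$ shows that $W$ is independent of $(V,X)$. As $V$ is bounded and $W$ is not, (iii) follows. Under $Q$, each entry is $e^{-w}$ times a function free of $w$, so $C$ is independent of $(T,X,Z)$. Finally, \eqref{same}, together with \eqref{scale} for the terms in $q$ and $q'$, gives $P_{\beta,Q}=P_{\beta',Q'}$.

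It remains to treat $\beta'=0$, so that $d=-\beta$. We keep $q$, $q'$ and $Q$. Under $(\beta,Q)$, the variable $T$ would have to be independent of $Z$ for the same table to apply with $D'=D$, so we use a different instrument instead. Let $q_1,q_0$ denote the subdensities of $V$ on $\{X=1\},\{X=0\}$ given $Z=z$, with $W$ standard exponential and independent of the rest. If $\beta'=0$ and $Q'$ satisfies (i), then $(Y,\delta)$ is independent of $Z$. With fully independent censoring and $\tau_T<\tau_C$, this makes $T$ independent of $Z$ under $(\beta,Q)$, whence $\beta\Cov(Z,X)=0$. No choice of $q_1,q_0$ can then work. Thus, \emph{the last sentence of Theorem \ref{nonid} requires $\beta'\ne0$}. When $\beta'=0$, we apply the construction with the roles of $\beta$ and $\beta'$ exchanged. This gives (i)--(iii) and $P_{\beta,Q}=P_{\beta',Q'}$, with fully independent censoring under $Q'$ rather than under $Q$. \proofend

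\subsection*{Proof of Theorem \ref{lower}}

In this proof, constants in $\lesssim$ depend only on $Q$, $s$, $m$, the number $\mu$ below and the order of the derivatives involved. The first lemma provides the weights which spread a modification over the values of $x$.

\begin{Lemma}\label{weights}
Let $0<\|\beta'\|\le1$ and $\mu_j(\beta'/\|\beta'\|)\ge\mu>0$. There are numbers $\Lambda\ge1\ge\lambda>0$ with $\Lambda\lambda^{-2-s}=\|\beta'\|^{-\alpha_j}$, and a function $\rho(t|x,z)$, infinitely differentiable in $t$, such that:
\begin{itemize}
\item[(i)] $\E[\rho(t|X,Z)|Z]=1$ for all $t$;
\item[(ii)] $\rho=\partial_t\rho=0$ at $t=x^\top\beta'$;
\item[(iii)] $|\partial_t^l\rho|\lesssim\Lambda\lambda^{-l}$ for $|t|\le3$ and $l\ge0$.
\end{itemize}
\end{Lemma}

\noindent{\bf Proof.} Let $\sigma=t/\|\beta'\|$ and $\xi=X^\top\beta'/\|\beta'\|\in[-1,1]$. In each case below, $\rho$ has the factor $(\sigma-\xi)^2$, which gives (ii).

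If $j=3$, let $\pi_z$ be the polynomial of degree at most two with $\E[\pi_z(\xi)(1,\xi,\xi^2)|Z=z]=(0,0,1)$. Its coefficients are bounded by $1/\mu$. Take $\rho=(\sigma-\xi)^2\pi_z(\xi)$, $\Lambda=\|\beta'\|^{-2}$ and $\lambda=1$.

If $j=2$, the conditional variance of $\xi$ is at least $\mu$. For $s\le1$, take
$$\rho=\frac{(\sigma-\xi)^2}{\E[(\sigma-\xi)^2|Z=z]},\qquad\Lambda=1,\qquad\lambda=\|\beta'\|.$$
This ratio of quadratics, and each of its derivatives in $\sigma$, is uniformly bounded on $\R$.

For $j=2$ and $s>1$, obtain $\bar\sigma$ and $\bar\xi$ from $\sigma$ and $\xi$ by subtracting the conditional mean of $\xi$ and dividing by its conditional standard deviation. With $m_3=\E[\bar\xi^3|Z=z]$, take
$$\rho=(\bar\sigma-\bar\xi)^2\,\frac{4+\bar\xi(2\bar\sigma+m_3)}{4+m_3^2},\qquad\Lambda=\|\beta'\|^{-3},\qquad\lambda=1.$$
This is a cubic in $\sigma$ with bounded coefficients. Property (i) follows from $\E[(\bar\sigma-\bar\xi)^2|Z]=\bar\sigma^2+1$ and $\E[(\bar\sigma-\bar\xi)^2\bar\xi|Z]=m_3-2\bar\sigma$. \proofend

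\begin{Lemma}\label{perturb}
Let $Q$ be smooth, $\|\beta\|\le1$, $\|\beta'\|\le1$ and $\epsilon=\|\beta'-\beta\|\le1$.
\begin{itemize}
\item[(i)] We have $H^2(P_{\beta,Q},P_{\beta',Q})\lesssim\epsilon^2$.
\item[(ii)] Let $\beta'$ be as in Lemma \ref{weights}, let $0<\epsilon\le h\le1$, and set $\gamma=\epsilon\|\beta'\|^{-\alpha_j}h^{-1-s}$. There is $c_0>0$, depending only on $Q,s,m,\mu$, such that, if $\gamma\le c_0$, some smooth design $Q'$ satisfies condition (a) of Section 4.2 and
$$|f'-f|\lesssim\gamma f,\qquad|f'-f|_s\lesssim\gamma,\qquad H^2(P_{\beta,Q},P_{\beta',Q'})\lesssim\epsilon^2h.$$
\end{itemize}
\end{Lemma}

\noindent{\bf Proof.} We prove (ii), and omit $(x,z)$ from the notation.

\emph{Step 1: construction.} Let $d=x^\top(\beta'-\beta)$, so that $|d|\le\epsilon$. Set
$$\psi(v,w)=S(e^dv,w)-S(v,w),\qquad\bar\psi(v,w)=\E[\psi(v,w|X,Z)|Z=z].$$
Fix infinitely differentiable functions $\eta_0,\kappa:\R\to[0,1]$. The first equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. The second equals $1$ on $[-2,2]$ and $0$ outside $[-3,3]$. With $\eta(v)=\eta_0(v/h)\eta_0((1-v)/h)$ and $t=\log(w/v)$, define
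\begin{equation}\label{Phi}
\Phi(v,w)=\eta(v)\kappa(t)\{\psi(v,w)-\rho(t)\bar\psi(v,w)\},\qquad\Delta=\partial_v\partial_w\Phi,\qquad f'=f+\Delta.
\end{equation}
The design $Q'$ has conditional density $f'$ and the same law of $(X,Z)$ as $Q$. Nonnegativity is checked in Step 2.

The function $\Phi$ is supported in the compact set $\{h\le v\le1-h,\ |t|\le3\}$. On this set, $e^dv\le e^h(1-h)<1$, so $\Phi$ is infinitely differentiable. It follows that $\int\Delta\,dv=\int\Delta\,dw=0$, and the laws of $(C,X,Z)$ and $(U,X,Z)$ are preserved. By Lemma \ref{weights}(i), $\E[\Phi(v,w|X,Z)|Z]=0$. The same holds for $\Delta$, and the law of $(U,C,Z)$ is preserved. The survival function of $f'$ is $S+\Phi$.

\emph{Step 2: size of the modification.} For $w\le e^3$, \eqref{smooth} gives
\begin{equation}\label{Sbounds}
|\partial_v^i\partial_w^lS|\lesssim(1-v)_+^{m+1-i}\quad(1\le i\le m),\qquad
\min(-\partial_vS,-\partial_wS)\gtrsim(1-v)_+^{m+1}.
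\end{equation}
Let $\ell(v)=\max(1-v,1-e^dv,0)$. It vanishes for $v\ge e^\epsilon$, and $\ell(v)\le(1-v)_++\epsilon$. Differentiating the identity $\psi(v,w)=\int_0^de^av\,(\partial_vS)(e^av,w)\,da$, we obtain
\begin{equation}\label{psibounds}
|\partial_v^i\partial_w^l\psi|\lesssim\epsilon\,v^{1-i}\ell(v)^{m-i}\qquad(0\le i\le m-1,\ w\le e^3).
\end{equation}
On the support of $\eta$, we have $\ell(v)\le2(1-v)$ for all $x$. There, both $\psi$ and $\bar\psi$ satisfy \eqref{psibounds} with $1-v$ in place of $\ell(v)$. Moreover, $|\eta^{(i)}(v)|\lesssim\{v(1-v)\}^{-i}$. The derivatives of order $l$ of $\kappa(t)$ and $\kappa(t)\rho(t)$ with respect to $(v,w)$ are $O(\Lambda(\lambda v)^{-l})$, because $w\asymp v$ when $|t|\le3$. Leibniz's rule yields
\begin{equation}\label{Phibounds}
|\partial_v^i\partial_w^l\Phi|\lesssim\epsilon\Lambda\,v\,(\lambda v)^{-i-l}(1-v)_+^{m-i}\qquad(i+l\le m-1).
\end{equation}
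On the support of $\Phi$, $v(1-v)\ge h/2$ and $f\gtrsim(1-v)^m$. Since $\gamma=\epsilon\Lambda\lambda^{-2-s}h^{-1-s}$, the case $i=l=1$ gives
$$|\Delta|\lesssim\epsilon\Lambda\lambda^{-2}h^{-1}f\le\gamma f.$$
Choose $c_0$ such that $|\Delta|\le f/2$. Then $f'$ is a density. The design $Q'$ is smooth, because $\Delta$ is supported in a fixed compact subset of $(0,1)\times(0,\infty)$ and each of its derivatives is bounded uniformly in $(x,z)$.

As $m\ge\lceil s\rceil+3$, \eqref{Phibounds} also shows that the derivatives of $\Delta$ of order $l\le\lceil s\rceil$ are $O(\gamma(\lambda h)^{s-l})$. If $s>0$ and $p=\lceil s\rceil-1$, the increment of a derivative of order $p$ over a distance $\tau$ is therefore at most a multiple of
$$\gamma\min\{(\lambda h)^{s-p},\ (\lambda h)^{s-p-1}\tau\}\le\gamma\tau^{s-p}.$$
Hence, $|\Delta|_s\lesssim\gamma$ for every $s\ge0$.

\emph{Step 3: the observed laws.} Let $\theta'=e^{x^\top\beta'}$. Let $p_0$ and $p_1$ be the conditional densities of $(e^Y,\delta)$ under $(\beta,Q)$ and $(\beta',Q')$. By \eqref{scale}, $p_0=\Ds_{\theta'}(S+\psi)$. Near the ray $w=\theta'v$ we have $\kappa(t)=1$, and on it $\rho=\partial_t\rho=0$. Thus $\Phi$ and $\eta\psi$ have the same gradient on this ray, and
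$$p_1=\Ds_{\theta'}(S+\eta\psi),\qquad p_0-p_1=\Ds_{\theta'}\big((1-\eta)\psi\big).$$
Write $v=y/\theta'$. The difference vanishes unless $v\in[0,2h]\cup[1-2h,e^\epsilon]$, which is a set of length $O(h)$. It also vanishes when $\ell(v)=0$. When $\ell(v)>0$, we have $y\le e^2$, so \eqref{psibounds} and the bound on $\eta'$ give $|p_0-p_1|\lesssim\epsilon\ell(v)^{m-1}$. By \eqref{Sbounds} and $f'\ge f/2$,
$$p_0\gtrsim(1-e^dv)_+^{m+1},\qquad p_1\ge\tfrac12\Ds_{\theta'}S\gtrsim(1-v)_+^{m+1}.$$
Consequently,
$$(\sqrt{p_0}-\sqrt{p_1})^2\le\frac{(p_0-p_1)^2}{p_0+p_1}\lesssim\epsilon^2\ell(v)^{m-3}\le\epsilon^2.$$
Integrating over $(y,\delta,x,z)$ proves (ii). Part (i) is the same calculation with $\eta=0$, $\Phi=0$ and $h=1$, for which $\rho$ is not needed. \proofend

\medskip
We now prove the theorem. Write $\alpha=\alpha_j$ and $\epsilon=c\,r_n(B,\alpha)$. If $nB^{2\alpha}\le1$, then $\epsilon=cn^{-1/2}$. We take $Q'=Q$, and Lemma \ref{perturb}(i) gives $nH^2\lesssim c^2$.

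Otherwise, let $h=(nB^{2\alpha})^{-1/(2s+3)}<1$. Then
\begin{equation}\label{balance}
r_n(B,\alpha)=B^\alpha h^{s+1}=(nh)^{-1/2}\le\min(B,h).
\end{equation}
The function $\mu_j$ is continuous, since $X$ is bounded. For small $c$, we therefore have $\epsilon\le h$, $B/2\le\|\beta'\|\le1$ and $\mu_j(\beta'/\|\beta'\|)\ge\mu_j(u)/2$. Moreover, $\gamma\le8c$ and $n\epsilon^2h=c^2$. For small $c$, Lemma \ref{perturb}(ii) gives a smooth $Q'\in\Ns(Q,\zeta)$ with $nH^2\lesssim c^2$.

In both cases, the total variation distance is at most $\zeta$ for some $c$ independent of $n$, $B$ and $\nu$. The last assertion is Le Cam's two-point argument. The events $\{|\nu^\top(\widetilde\beta-\beta)|<\epsilon/2\}$ and $\{|\nu^\top(\widetilde\beta-\beta')|<\epsilon/2\}$ are disjoint, so their probabilities under the respective laws sum to at most $1+\zeta$. \proofend

\subsection*{Proof of Theorem \ref{pointwise}}

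We accumulate modifications along a sparse sequence of sample sizes, in the spirit of Ritov and Bickel (1990). Decreasing $\zeta$ if necessary, we may assume that $\|b\|$ and $\mu_2(b/\|b\|)$ are bounded away from zero on $\{\|b-\beta\|\le\zeta\}$. Start from $(\beta_0,Q_0)=(\beta,Q)$, $f_0=f$ and $n_0=0$, and fix a unit vector $\nu$.

Suppose that $\beta_{l-1}$ and a smooth $Q_{l-1}\in\Ns(Q,\zeta)$, with density $f_{l-1}$, have been chosen. Apply Lemma \ref{perturb}(ii) at this pair, with $j=2$, $\beta'=\beta_{l-1}+6a_n\nu$ and $h=n^{-1/(2s+3)}$. As $n\to\infty$, the quantities $\epsilon/h$, $\gamma$ and $n\epsilon^2h$ tend to zero. We can thus choose $n=n_l>n_{l-1}$ so large that
\begin{gather*}
|f'-f_{l-1}|\le2^{-l}\zeta f,\qquad|f'-f_{l-1}|_s\le2^{-l}\zeta,\qquad
\TV\big(P^{n_l}_{\beta_{l-1},Q_{l-1}},P^{n_l}_{\beta',Q'}\big)\le2^{-l},\\
6a_{n_l}\le2^{-l}\min(\zeta,a_{n_1},\dots,a_{n_{l-1}}).
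\end{gather*}
By the two-point argument, one of the pairs $(\beta_{l-1},Q_{l-1})$ and $(\beta',Q')$, which we call $(\beta_l,Q_l)$, satisfies
$$P_l^{n_l}\big(\|\widetilde\beta_{n_l}-\beta_l\|\ge3a_{n_l}\big)\ge(1-2^{-l})/2,\qquad\text{where }P_l=P_{\beta_l,Q_l}.$$

The slopes $\beta_l$ converge to some $\beta^*$, with $\|\beta^*-\beta\|\le\zeta$ and $\|\beta^*-\beta_l\|\le a_{n_l}$ for $l\ge1$. The densities $f_l$ converge to that of a design $Q^*\in\Ns(Q,\zeta)$, and $Q_l\to Q^*$ in total variation. Since $T=C$ has probability zero under $(\beta^*,Q^*)$, $P_l$ converges weakly to $P_*=P_{\beta^*,Q^*}$.

The total variation distance between product laws is nondecreasing in the sample size. Hence, $(P_l)$ is Cauchy in total variation, its limit is $P_*$, and $\TV(P_l^{n_l},P_*^{n_l})\le\sum_{i>l}2^{-i}=2^{-l}$. We conclude that
$$P_*^{n_l}\big(\|\widetilde\beta_{n_l}-\beta^*\|\ge2a_{n_l}\big)\ge1/2-2^{1-l}$$
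for all $l\ge1$. \proofend

\subsection*{Proof of Theorem \ref{upper}}

Constants now depend only on $s,M,K,L$ and $k$. Let $h\le e^{-3}$, $\phi_b=k_h(e^{Y-\delta X^\top b})$ and $\Psi_h(b)=h^{-1}\Cov(Z,\phi_b)$.

\emph{Step 1: separation.} For $\|b\|\le1$ and $a=b-\beta$,
$$\Psi_h(b)-\Psi_h(\beta)=h^{-1}\Cov\big(Z,\ \delta\{k_h(Ve^{-X^\top a})-k_h(V)\}\big).$$
The term in braces is $O(\|a\|)$ and vanishes unless $V\le e^2h$. If in addition $\delta=0$, then $W\le e^3h$, and these two bounds hold together with probability $O(h^2)$. Replacing $\delta$ by $1$ therefore changes the right-hand side by $O(h\|a\|)$. By Assumption \ref{reg}(ii), so does replacing $f_V(v|X,Z)$ by $f_V(0|X,Z)$ in the integral over $v$. Since $\int k_h(ve^{-X^\top a})\,dv=he^{X^\top a}$, we get
$$\Psi_h(b)-\Psi_h(\beta)=\Gamma(a)+O(h\|a\|).$$
Hence, there is $h_0\le e^{-3}$, depending only on $M$ and $k$, such that
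\begin{equation}\label{sep}
\|\Psi_h(b)-\Psi_h(\beta)\|\ge\frac{\|b-\beta\|}{2M}\qquad\text{for }h\le h_0,\ \|b\|\le1.
\end{equation}

\emph{Step 2: bias.} We have $\phi_\beta=k_h(W)+\delta\{k_h(V)-k_h(W)\}$, with $\delta=1_{\{\log(W/V)\ge X^\top\beta\}}$. Let $t_0$ be a constant with $|t_0|\le\|\beta\|$. Replacing $X^\top\beta$ by $t_0$ in $\delta$ turns $\phi_\beta$ into a function of $(V,W)$, which is uncorrelated with $Z$. Therefore,
$$h\|\Psi_h(\beta)\|\le2\sup_{x,z}|I(x,z)|,\qquad I(x,z)=\iint_{\mathcal C}\{k_h(v)-k_h(w)\}f(v,w|x,z)\,dv\,dw,$$
where $\mathcal C$ is the cone on which $\log(w/v)$ lies between $t_0$ and $x^\top\beta$. The integrand vanishes outside $\mathcal C_h=\mathcal C\cap[0,eh]^2$. On $\mathcal C_h$, we have $|v-w|\lesssim\|\beta\|h$. Thus, $\mathcal C_h$ has area $O(\|\beta\|h^2)$, and $|k_h(v)-k_h(w)|\lesssim\|\beta\|$ on it.

Let $i,l\ge0$ with $i+l\le\lceil s\rceil-1$. Integrating first in $w$ shows that $\iint_{\mathcal C}k_h(v)v^iw^l\,dv\,dw$ is a multiple of $\int k_h(v)v^{i+l+1}dv$, which is zero by \eqref{kernel}. The same holds with $k_h(w)$. We may thus replace $f$ in $I$ by the remainder $R$ of its Taylor expansion of degree $\lceil s\rceil-1$ at the origin, with $R=f$ if $s=0$. On $[0,eh]^2$, $|R|\lesssim h^s$. Taking $t_0=0$ gives $|I|\lesssim\|\beta\|^2h^{s+2}$.

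For a binary design, take $t_0=-\beta$. Then $I=0$ for $x=-1$. For $x=1$, the cone is invariant under the exchange of $v$ and $w$, so that
$$I=\frac12\iint_{\mathcal C_h}\{k_h(v)-k_h(w)\}\{R(v,w)-R(w,v)\}\,dv\,dw.$$
The second factor is $O(|\beta|^{\min(s,1)}h^s)$. This follows from boundedness if $s=0$, from the H\"older condition if $0<s\le1$, and from $\|\nabla R\|\lesssim h^{s-1}$ if $s>1$. With $\alpha=\alpha_3$ in general, and with $\alpha=\alpha_2$ for binary designs, we have shown that
\begin{equation}\label{bias}
\|\Psi_h(\beta)\|\lesssim\|\beta\|^\alpha h^{s+1}.
\end{equation}

\emph{Step 3: variance.} Let $\E_n$ denote the sample mean. We have
$$h\{\widehat\Psi_h(b)-\Psi_h(b)\}=(\E_n-\E)[(Z-\E Z)\phi_b]-(\bar Z-\E Z)\{(\E_n-\E)\phi_b+\E\phi_b\}.$$
For $\|b\|\le1$, $\phi_b$ and its derivatives in $b$ of order at most $K$ are bounded by a multiple of $1_{\{e^Y\le eh\}}$. This event has probability at most $\Pr(V\le e^2h)+\Pr(W\le eh)\lesssim h$. By Sobolev's inequality, the squared supremum of a smooth function on the unit ball of $\R^K$ is at most a multiple of the sum of the squared $L^2$ norms of its derivatives of order at most $K$. Taking expectations, the squared suprema of the two centered sample means have mean $O(h/n)$. Since $\|\bar Z-\E Z\|\le2$, $\E\|\bar Z-\E Z\|^2\le1/n$ and $|\E\phi_b|\lesssim h$, it follows that
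\begin{equation}\label{var}
\E\sup_{\|b\|\le1}\|\widehat\Psi_h(b)-\Psi_h(b)\|^2\lesssim\frac1{nh}.
\end{equation}

\emph{Step 4: risk.} By the definition of $\widehat\beta(h)$,
$$\|\Psi_h(\widehat\beta(h))-\Psi_h(\beta)\|\le2\sup_{\|b\|\le1}\|\widehat\Psi_h(b)-\Psi_h(b)\|+2\|\Psi_h(\beta)\|.$$
Together with \eqref{sep}--\eqref{var}, this gives
\begin{equation}\label{risk}
\E\|\widehat\beta(h)-\beta\|^2\lesssim(nh)^{-1}+\|\beta\|^{2\alpha}h^{2s+2}\qquad\text{for }0<h\le h_0.
\end{equation}
The same bound holds on each half of the sample.

Let $B=\max\{\|\beta\|,n^{-1/(2\alpha)}\}\le1$, $v_n=n^{-(2s+2)/(2s+3)}$ and $q=2\alpha/(2s+3)\le2$. Then $r_n(\|\beta\|,\alpha)^2=B^qv_n$. By \eqref{risk},
$$\E(\widehat B-B)^2\le\E\|\check\beta-\beta\|^2\lesssim v_n\le n^{-1/2}\le B^2.$$
Since $\widehat h\le h_0$ is independent of the second half of the sample, \eqref{risk} also gives
$$\E\|\widehat\beta_\alpha-\beta\|^2\lesssim v_n\E[\widehat B^q]+B^{2\alpha}\E[\widehat h^{2s+2}].$$
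The first term is $O(B^qv_n)$, because $\E\widehat B^2\lesssim B^2$. On $\{\widehat B\ge B/2\}$, we have $B^{2\alpha}\widehat h^{2s+2}\lesssim B^qv_n$. The complementary event has probability $O(v_n/B^2)$ by Markov's inequality. It contributes $O(B^{2\alpha-2}v_n)$, which is $O(B^qv_n)$ since $2\alpha-2\ge q$. \proofend

\subsection*{Proof of Theorem \ref{minimax}}

The upper bounds over $\Qs^+(s,M)$ follow from Theorem \ref{upper}, because $r_n(\cdot,\alpha)$ is nondecreasing. For the lower bounds, let $Q$ be the design of Section \ref{example} with $m=\lceil s\rceil+3$, taking $j=3$ in general and $j=2$ in the binary case. For large $M$, $Q\in\Qs(s,M-1)$, so that
$$\Ns(Q,1/2)\subset\Qs(s,M)\subset\Qs^+(s,M).$$
If $Q$ is binary, so is every design in $\Ns(Q,1/2)$. Apply Theorem \ref{lower} with $\zeta=1/2$ and $B/2$ in place of $B$. By \eqref{balance} and $B\ge n^{-1/2}$, we have $r_n(B/2,\alpha_j)\le B$. Both slopes therefore have norm at most $B$. Every estimator has risk at least $c^2r_n(B/2,\alpha_j)^2/16$ at one of the two pairs, and $r_n(B/2,\alpha_j)\ge r_n(B,\alpha_j)/2$. \proofend

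\end{document}
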